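# Piecewise Linear Homeomorphisms: The Price of Invertibility

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise linear homeomorphism (PLH) can be inverted in closed form, and on an interval this property costs only a constant factor in accuracy. We ask whether the same holds in several variables, when the target is an arbitrary homeomorphism, the mesh is free, and error is measured in the uniform norm. We show that i) in the plane it does: if a continuous piecewise linear map with $n$ triangles is within $\delta$ of the target, then a PLH with $Cn$ triangles is within $C\delta$, for an absolute constant $C$; ii) in every dimension $d\ge3$ it does not: for infinitely many $n$ there is a target on which $n^{8/7}$ simplices cannot bring a PLH within a factor $n^{1/7}$ of the unconstrained error with $n$ simplices; and iii) for $d\ge 6$ no computable increase in the number of simplices suffices, whatever factor depending on $n$ is allowed in the error. The planar result is an existence theorem, whose construction consults the target rather than a finite data set.

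## 1 Introduction

Color calibration, robot navigation and many other applications require a learned change of coordinates together with its inverse. Groff, Koditschek and Khargonekar [1] proposed PLH for such problems, since a PLH is inverted by exchanging its domain and codomain meshes. Their scalar experiments suggest that little accuracy is sacrificed, and they single out the multidimensional extension as the next task.

That extension raises a question which precedes the choice of a training algorithm. Suppose the target is invertible and some piecewise linear (PL) map with $n$ cells fits it well. Must an *invertible* PL map of comparable size fit it comparably well? On an interval one simply interpolates at the given knots. In the plane the interpolant can fold. Refining the mesh until the folds disappear offers no evident bound on the number of cells, because an arbitrary homeomorphism may compress and twist at every scale.

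In this paper we determine the dimensions in which the answer is yes. Let $E_n(f)$ be the best uniform error attainable by PL maps with $n$ simplices, and $E_n^*(f)$ the best attainable by PLH. Table 1 summarizes the results.

**Table 1:** The price of invertibility in the uniform norm.

| Dimension | Result | Where |
|---|---|---|
| $d=1$ | $E_n^*\le 2E_n$ for every target | classical |
| $d=2$ | $E^*_{Cn}\le CE_n$ for every target | Theorem 1 |
| $d\ge3$ | $E^*_{\lfloor n^{8/7}\rfloor}>n^{1/7}E_n$ for infinitely many $n$, with a target depending on $n$ | Theorem 3 |
| $d\ge6$ | no bound $E^*_{N(n)}\le C(n)E_n$ with $N$ computable holds for all targets | Theorem 4 |

The planar theorem assumes no regularity of the target or its inverse. It therefore transfers every uniform approximation rate for free triangulations to PLH. Its core is a stable form of Fáry's theorem (Theorem 2): a plane graph whose edges are within $\delta$ of straight can be redrawn, moving its points by $O(\delta)$, with a bounded number of bends on each edge.

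### 1.1 Background Literature

A multidimensional successor to the algorithm of [1] is analyzed in [2], which concerns local convergence rather than approximation power. In one variable, Leviatan and Shadrin [3] show that monotonicity can be imposed on free knot splines at the cost of constant factors. Theorem 1 is a planar counterpart for linear splines.

The density of PLH among planar homeomorphisms is classical [4]. Bellido and Mora-Corral [5] make the construction quantitative when the target and its inverse are Hölder continuous. Daneri and Pratelli [6] approximate planar bi-Lipschitz maps in Sobolev norms. David, Romney and Schul [7] bound the number of simplices for bi-Lipschitz targets in any dimension, off a set of small measure. These results all use regularity of the inverse, and none compares PLH with the best unconstrained approximant.

Closest to our question is its limit at zero tolerance. Bloch [8] studies simplexwise linear maps of a disk that are limits of embeddings. Chang, Erickson and Xu [9], using a theorem of Ribó Mor, show that a polygon which is a limit of simple curves can be made simple by perturbing its vertices. At positive tolerance the difficulty is that corrections propagate from edge to edge. Pach and Tóth [10] straighten monotone drawings without controlling vertical displacement, while geometric rounding [11] controls displacement without a constant bound on the bends per edge.

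We use Tutte's theorem [12] in the form given by Floater [13], and a device of Gupta and Wenger [14] for mapping polygons. The principle behind Theorem 4, that an unsolvable recognition problem forces noncomputable geometric complexity, is due to Nabutovsky [15].

## 2 Envelope Algorithm

### 2.1 Notation

We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and $\|\cdot\|$ for the uniform norm. Let $\Omega\subset\mathbb R^d$ be a compact polyhedral region. A *PL map with $n$ simplices* is a continuous map $\Omega\to\mathbb R^d$ that is affine on each simplex of some triangulation of $\Omega$ with at most $n$ simplices of dimension $d$. It is a PLH if it is injective. For an *embedding* (a continuous injection) $f:\Omega\to\mathbb R^d$, put

$$E_n(f)=\inf_g\|f-g\|,\qquad E_n^*(f)=\inf_h\|f-h\|,$$

where $g$ ranges over PL maps and $h$ over PLH, both with $n$ simplices.

A *drawing* is a finite simple graph embedded in $\mathbb R^2$. An edge is *$\delta$-straight* if it has a parameterization $\gamma:[0,1]\to\mathbb R^2$ with $\|\gamma-s\|<\delta$ for some affine $s$. It is *$\delta$-flat* if, in addition, $s(1)-s(0)=(a,b)$ with $|b|\le|a|$. A *$\delta$-move* is a homeomorphism of $\mathbb R^2$ that displaces each point of the drawing by less than $\delta$. Implied constants are absolute in §2.3 and depend only on $d$ in §2.4.

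Continuous real functions $f_1,\dots,f_n$ on compact nondegenerate intervals $J_1,\dots,J_n$ form an *ordered family* if $f_i\le f_j$ on $J_i\cap J_j$ whenever $i<j$.

### 2.2 Algorithm

We first treat a scalar problem: simplify all members of an ordered family while keeping their order. Straightening one function pushes some neighbors up and others down, and they can push back. The algorithm avoids this by pushing in one direction at a time. An upward pass makes the functions piecewise concave, and a downward pass then makes them piecewise affine.

**Envelope Algorithm (upward pass).** For $i=1,\dots,n$:

1. Call $x\in J_i$ *free* if $f_i(x)\ge k_j(x)$ for every $j<i$ with $x\in I_j$.
2. Let $I_i$ be the convex hull of the free points. It may be empty or a single point.
3. Let $k_i$ be the least concave majorant of $f_i|_{I_i}$.
4. For $x\in J_i$, output $u_i(x)=\max\big(\{f_i(x)\}\cup\{k_j(x):j\le i,\ x\in I_j\}\big)$.

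**Lemma 1.** *If each member of an ordered family $(f_i)$ is within $\delta$ of an affine function, there is an ordered family $(h_i)$ on the same intervals such that each $h_i$ has at most nine affine pieces and $\|h_i-f_i\|\le4\delta$.*

*Proof.* The function $k_j$ is continuous, equals $f_j$ at the ends of $I_j$, and is affine on any interval where it exceeds $f_j$. In particular $k_j\le f_i$ at those ends of $I_j$ that lie in $J_i$, for $j\le i$. Hence $\{k_j>f_i\}$ is open in $J_i$, the free set is compact, and $u_i$ is continuous. The family $(u_i)$ is ordered by step 4. Since $k_j\le f_j+2\delta$, we have $f_i\le u_i\le f_i+2\delta$.

We claim that

$$k_j\le k_i\quad\text{on } I_j\cap I_i,\qquad j<i. \tag{1}$$

This holds at each end of $I_j\cap I_i$, because that end is either free for $i$ or an end of $I_j$. On a maximal interval where $k_j>k_i$ we have $k_j>f_j$, so $k_j$ is affine there. Then $k_j-k_i$ is convex, positive, and zero at both ends, which is impossible. This proves (1), and so $u_i=k_i$ on $I_i$.

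Let $A$ be a component of $J_i\setminus I_i$. No point of $A$ is free. Let $j<i$ be the largest index for which $A_j=\{x\in A\cap I_j:k_j(x)>f_i(x)\}$ is nonempty. This set is open in $A$. If $x\in A$ is a limit point of it, then $x\in I_j$ and $k_l(x)>f_i(x)$ for some $l\le j$, so $x\in A_j$ by (1). Thus $A_j=A$, and $u_i=k_j$ on $A$. Consequently $J_i$ splits into at most three intervals, on each of which $u_i$ coincides with a single concave function $k_j$.

Now cut each $u_i$ into these pieces, list the pieces of one function consecutively, and apply the pass to their negatives in reverse order. The inputs are convex, so every least concave majorant is a chord, and every output has at most three affine pieces. Two adjacent pieces of one function give the same output at their common end, since their own majorants, if defined there, equal the input. Changing sign again yields an ordered family $(h_i)$ with at most nine pieces each. Each $u_i$ is within $2\delta$ of an affine function, so $u_i-4\delta\le h_i\le u_i$. ∎

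### 2.3 Analytical Results for the Planar Problem

In the plane, invertibility costs a constant factor in both size and accuracy.

**Theorem 1.** *There is an absolute constant $C$ such that, for every polygonal region $\Omega$, every embedding $f:\Omega\to\mathbb R^2$ and every $n$,*

$$E^*_{Cn}(f)\le C\,E_n(f). \tag{2}$$

*If $f$ maps a square onto itself, (2) also holds with the infimum on the left restricted to PLH of the square onto itself.*

Thus $E_n^*(f)=O(n^{-r})$ if and only if $E_n(f)=O(n^{-r})$. For example, every $\alpha$-Hölder embedding has $E_n^*(f)=O(n^{-\alpha/2})$, and every $C^2$ embedding has $E_n^*(f)=O(1/n)$ however its Jacobian degenerates. The implied constants in these rates depend on $f$ and $\Omega$.

The main step is to straighten the image of the edges of a mesh.

**Theorem 2.** *If every edge of a drawing is $\delta$-straight, an $O(\delta)$-move turns every edge into a polygonal arc with $O(1)$ segments.*

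We begin with drawings to which Lemma 1 applies directly.

**Lemma 2.** *Suppose every edge of a polygonal drawing is either a segment or the graph of a function within $\delta$ of an affine function. Then an $O(\delta)$-move turns every edge into at most $11$ segments.*

*Proof.* After a slight shear, every edge is the graph of a function $f_i$ within $2\delta$ of an affine function, and distinct vertices have distinct abscissas.

Say that one edge is below another if this is so on the nonempty interior of their common interval. This relation is acyclic, by a standard argument [16]. In a shortest cycle, take the edge whose right end is leftmost. Its predecessor and successor are both defined just to the left of that end, so they are comparable and the cycle can be shortened. We may therefore number the edges as an ordered family.

Apply Lemma 1 and add $i\eta$ to $h_i$, with $\eta>0$ small. The order is now strict, and $\|h_i-f_i\|<9\delta$.

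It remains to rejoin the edges at each vertex $v=(x_v,y_v)$. At $x_v$, the edges that passed below $v$ now have values less than $y_v+9\delta$. Those that passed above have values greater than $y_v-9\delta$, and greater than all the former. Choose $y_v'$ strictly between the two groups, with $|y_v'-y_v|<9\delta$. For each edge incident to $v$, replace its end over a very short interval by a segment to $(x_v,y_v')$. Use the same interval length for all these edges.

The new drawing has the same order as the old on every vertical line, and corresponding points differ by less than $9\delta$. To extend the correspondence to the plane, enclose both drawings in a fixed rectangle and add its vertical chords through the vertices. Extend monotonically along these chords, and then across each face by the Schoenflies theorem. ∎

Edges that twist must first be made monotone, which we do cell by cell. We use the following theorem [13, Theorem 4.1]. Map the boundary of a triangulated disk homeomorphically, and linearly on edges, onto the boundary of a convex polygon, and place each interior vertex at the average of its neighbors. The resulting PL map is injective provided no interior edge joins two boundary vertices.

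**Lemma 3.** *Let $D$ be a polygonal disk containing a polygonal drawing whose edges meet $\partial D$ only at their ends. Let $\beta$ be a homeomorphism of $\partial D$ onto the boundary of a convex polygon $P$, such that no edge has both ends mapped into one side of $P$. Then $\beta$ extends to a homeomorphism $D\to P$ that turns each edge with both ends on $\partial D$ into a segment, and each other edge into at most two segments.*

*Proof.* Send the edges with both ends on $\partial D$ to chords of $P$. Their ends do not interlace, so the chords cut $P$ into convex polygons. It therefore suffices to treat the case with no such edges.

Regard the preimages of the corners of $P$ as vertices. By adding vertices and arcs inside the faces, complete the drawing and $\partial D$ to a simplicial triangulation of $D$ with curved edges. Its barycentric subdivision splits each edge in two and has no interior edge joining boundary vertices. Apply the quoted theorem, with the boundary vertices placed by $\beta$. ∎

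**Lemma 4.** *If every edge of a polygonal drawing is $\delta$-flat or a segment, an $O(\delta)$-move turns every edge into $O(1)$ segments.*

*Proof.* Scale so that $\delta=1$. Call the $1$-flat edges *flat* and the others *rigid*. After a slight shear no rigid edge is vertical. Choose the origin so that the lines $x\in10\mathbb Z$ and $y\in50\mathbb Z$ contain no vertex or bend, and do not cross one another on the drawing. Two facts follow directly from flatness.

(F1) A subarc of a flat edge whose ends differ in abscissa by at most $w$ has diameter less than $w+4$.

(F2) A subarc of a flat edge lies within distance $2$ of the segment joining its ends.

*Step 1: Shortcuts.* Let $\ell$ be an oriented line or segment in general position with respect to the drawing. Follow $\ell$ to its first point $p_1$ on a flat edge $e_1$, and let $q_1$ be the last point of $\ell$ on $e_1$. Continue from $q_1$ to the next point $p_2$ on a flat edge $e_2$, and so on. Replace each $[p_i,q_i]$ by the corresponding subarc of $e_i$. The $e_i$ are distinct and the intervening open intervals meet no flat edge, so the resulting curve is simple.

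Push each nondegenerate subarc slightly off $e_i$, to the side from which $\ell$ arrives at $p_i$. We obtain a simple polygonal curve $\ell^*$ made of *retained* parts of $\ell$, in their original order, and *detours* disjoint from the drawing. It meets every edge at most once, and does so transversally.

*Step 2: Vertical cuts.* Let $V_j$ be the line $x=20j$. By (F1), each detour of $V_j^*$ forms, with the interval it replaces, a loop of diameter less than $5$. So the curves $V_j^*$ are disjoint, and the strip $S_j$ between $V_j^*$ and $V_{j+1}^*$ lies in $20j-5<x<20j+25$. Define $\beta:V_j^*\to V_j$ to be the identity on retained parts and to map each detour to the interval it replaces.

Call a point of a rigid edge *deep* if it is farther than $5$ from both ends of that edge. We claim:

(S) A deep point lies to the left of, on, or to the right of $V_j^*$ according as it lies to the left of, on, or to the right of $V_j$.

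Indeed, a rigid edge can meet the loops only at its single point on $V_j$. If a deep point $z$ is not on $V_j$, one of the two segments from $z$ to the ends of its edge misses every loop. That segment is longer than $5$, so it leaves the convex hull of each loop. All loops therefore have winding number zero about $z$, which gives (S) for $z$. The case $z\in V_j$ follows by continuity.

*Step 3: Horizontal cuts.* Let $H_{jk}=[20j-10,\,20j+30]\times\{50k\}$, oriented to the right. By (F2), $H_{jk}^*$ stays within $3$ of $H_{jk}$. It contains a subarc $K_{jk}$ that runs across $S_j$ from $V_j^*$ to $V_{j+1}^*$ and meets these curves only at its ends. These ends are off the drawing, by our choice of origin.

Extend $\beta$ by mapping $K_{jk}$ onto the segment between the images of its ends. Deep points on $K_{jk}$ have abscissas in $(20j,20j+20)$, by (S). They occur in increasing order of abscissa, because they lie on retained parts of $H_{jk}$. We may thus choose $\beta$ to preserve the abscissa of every deep point on a cut.

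*Step 4: Redrawing.* The cuts $V_j^*$ and $K_{jk}$ divide the plane into polygonal cells, and their images under $\beta$ divide it into trapezoids. The cell between $K_{jk}$ and $K_{j,k+1}$ and its trapezoid both lie in

$$[20j-5,\,20j+25]\times[50k-13,\,50k+63].$$

Subdivide the edges where they cross cuts. An edge meets each cut at most once, so Lemma 3 applies in every cell. The resulting homeomorphism of the plane moves points by less than $80$, and it turns every piece between consecutive crossings into a segment.

*Step 5: The new edges.* A rigid edge has $O(1)$ crossings that are not deep. Between its first and last deep crossings, its image is a polygonal arc whose vertices keep their abscissas and move vertically by less than $80$. This part is therefore a graph within $80$ of an affine function.

A flat edge crosses consecutive curves $V_j^*$, each once. By (F1), each of its subarcs within one strip has diameter less than $34$. Horizontal cuts in one strip are at least $44$ apart, so such a subarc crosses at most one of them. Its image is thus a graph over the strip whenever the subarc crosses the whole strip. Hence the image of the edge consists of $O(1)$ segments at its ends and at most one graph. The graph is within $81$ of a line of slope at most $1$ in absolute value, and so within $162$ of an affine function.

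We can therefore split every edge into $O(1)$ edges that satisfy the hypothesis of Lemma 2, with $162$ in place of $\delta$. That lemma completes the proof. ∎

*Proof of Theorem 2.* Any drawing can be made polygonal by a homeomorphism of the plane arbitrarily close to the identity [4, Chapter 10], so assume ours is polygonal. Subdivide the edges that are not $\delta$-flat at all their bends, and apply Lemma 4. Each flat edge now has $O(1)$ segments, however many subdivisions were made. The other original edges are polygonal, and become $O(\delta)$-flat when the axes are exchanged. Exchange the axes, subdivide the former flat edges at their bends, and apply Lemma 4 again. ∎

To pass from edges to faces we use the device of [14], also employed in [5].

**Lemma 5.** *Let $g$ be affine on a convex polygon $\sigma$, and let $z_1,\dots,z_m$ be points of $\partial\sigma$ in cyclic order, including the corners. Let $w_1,\dots,w_m$ be the successive vertices of a simple polygon $P$, with straight angles allowed. If $|w_i-g(z_i)|<\delta$ for all $i$, there is a PLH $h:\sigma\to P$ with fewer than $3m$ triangles and boundary vertices $z_i$, such that $h(z_i)=w_i$ and $\|h-g\|<\delta$.*

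*Proof.* Move the sides of $P$ slightly inward. This gives an inner polygon with vertices $w_i'$, surrounded by $m$ trapezoids. Do the same in $\sigma$, and perturb the inner vertices $z_i'$ into strictly convex position while keeping the surrounding quadrilaterals convex. Triangulate the inner polygon of $P$ by diagonals, using all its vertices, and split each trapezoid by a diagonal. The same pattern triangulates $\sigma$ and defines $h$. For small offsets $|h-g|<\delta$ at all vertices, and hence everywhere. ∎

*Proof of Theorem 1.* Let $g$ be affine on the triangles of a triangulation $T$ with at most $n$ triangles, and let $\|f-g\|<\delta$. The image under $f$ of the edges of $T$ is a drawing with $\delta$-straight edges. Let $\Phi$ be the move given by Theorem 2, and set $F=\Phi\circ f$.

For each triangle $\sigma$ of $T$, the set $F(\sigma)$ is a simple polygon with $O(1)$ vertices, and $|F-g|=O(\delta)$ on $\partial\sigma$. Apply Lemma 5, marking the corners of $\sigma$ and the preimages of all bends. The resulting maps $\sigma\to F(\sigma)$ agree on common edges. They combine into a PLH $h$ with $O(n)$ triangles and $\|h-f\|=O(\delta)$. Letting $\delta\downarrow E_n(f)$ proves (2).

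Now let $f$ map $Q=[-1,1]^2$ onto itself. We may assume $\delta$ is below a small absolute constant, since otherwise the identity suffices. Refine $T$ so that the preimages of the four corners are vertices. For each boundary vertex $v$, add the *spoke* $[f(v),2f(v)]$ to the drawing before applying Theorem 2.

Choose $r=1+O(\delta)$ with $F(Q)$ interior to $rQ$, and cut each moved spoke at its first point on $\partial(rQ)$. What remains of it lies within $O(\delta)$ of $f(v)$. The spokes divide the region between $F(Q)$ and $\partial(rQ)$ into simple polygons $P_e$, one for each boundary edge $e$ of $T$, each with $O(1)$ vertices.

The origin is interior to $F(Q)$, by winding number. So the arc of $\partial(rQ)$ on $\partial P_e$ subtends the same angle at the origin as the rest of $\partial P_e$, and it therefore follows the segment $f(e)$ to within $O(\delta)$. Any corner of $rQ$ on this arc is within $O(\delta)$ of an end of $f(e)$.

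For small $\eta>0$, apply Lemma 5 to $P_e$ and the trapezoid between $e$ and $(1+\eta)e$, using an affine extension of $g|_e$. Mark the bends of the spokes on the short sides, and mark any corner of $rQ$ near the appropriate end of the outer side. This extends $h$ to a PLH $(1+\eta)Q\to rQ$ with $O(n)$ triangles. By uniform continuity of $f$, the map $x\mapsto h((1+\eta)x)/r$ is within $O(\delta)$ of $f$ once $\eta$ is small enough. ∎

### 2.4 Analytical Results for the Higher Dimensional Problem

Lemma 1 stacks curves at no significant cost. Surfaces behave differently. A saddle can be approximated equally well on long thin cells running in either of two directions, but two such approximations cannot be very close to each other. Stacking many of them without intersection forces the error to accumulate.

**Theorem 3.** *Let $d\ge3$. For infinitely many $n$ there is a homeomorphism $f$ of the $d$-cube onto itself such that*

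$$E^*_{\lfloor n^{8/7}\rfloor}(f)>n^{1/7}E_n(f).$$

*In particular, (2) fails in dimension $d$ for every constant $C$.*

*Proof.* Let $m=2^k$ be large and $L=m(2k+4)$. An affine change of domain does not affect the errors, so we work on $[0,1]^{d-1}\times[-1,L+1]$. Its coordinates are $(x,y,z,t)$, with $z\in[0,1]^{d-3}$.

*Step 1: The target.* Give the unit layers between $t=0$ and $t=L$ *types* by repeating $m$ times the word

$$0,0,0,1,2,\dots,k-1,k,k,k,k-1,\dots,2,1.$$

The two end layers take the types of their neighbors. Cut a layer of type $j$ into $m$ boxes with sides $2^{-j}$ in $x$ and $2^{j-k}$ in $y$. Adjacent types differ by at most one, so each box meets $O(1)$ others. Overlaying common faces and coning faces from their centers gives a triangulation $T_0$ with $O(mL)$ simplices, each contained in a box.

Let $u$ be affine on the simplices of $T_0$, equal to $xy+t/(mL)$ at vertices with $0\le t\le L$, and zero at the other vertices. On each box, $xy$ is within $1/(4m)$ of an affine function. Hence $|u-xy-t/(mL)|\le1/(2m)$ for $0\le t\le L$.

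Call the middle layer of each run $0,0,0$ *horizontal*, and that of each run $k,k,k$ *vertical*. Let $A_H$ and $A_V$ be the corresponding sets of times. With $\zeta(s)=\frac12\operatorname{dist}(s,\frac2m\mathbb Z)$, define $\pi=(X,Y,z)$ by

$$X=x+\Big(\zeta(x)-\frac{\operatorname{dist}(t,A_V)}m\Big)_+,\qquad Y=y+\Big(\zeta(y)-\frac{\operatorname{dist}(t,A_H)}m\Big)_+.$$

For each $t$, $\pi$ is a homeomorphism of $[0,1]^{d-1}$. It moves at most one coordinate, by at most $1/(2m)$, and it is the identity when $t$ is at least $1/2$ from $A_H\cup A_V$. Cutting each simplex of $T_0$ by at most one hyperplane makes $\pi$ affine. So $\pi$ and $u$ are affine on a common triangulation with at most $n=cm^2k$ simplices, where $c$ is an integer depending only on $d$.

Put $w=XY+t/(mL)$ for $0\le t\le L$. In the two end layers, extend $w$ by letting $w-u$ decay linearly in $t$ to zero. Then $w$ is Lipschitz and $|w-u|\le1/m$. Let

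$$\tau(t)=\tfrac12\big(\min(t,0)+\max(t-L,0)\big),\qquad f_\varepsilon=(\pi,\ \tau+\varepsilon w).$$

For small $\varepsilon>0$, the last coordinate increases strictly from $-\frac12$ to $\frac12$ along each fiber of $\pi$. Thus $f_\varepsilon$ is a homeomorphism onto a unit cube. Comparison with $(\pi,\tau+\varepsilon u)$ gives $E_n(f_\varepsilon)\le\varepsilon/m$.

Set $\lambda=n^{1/7}$ and $N=\lfloor\lambda n\rfloor$. It suffices to show that $E_N^*(f_\varepsilon)>\lambda\varepsilon/m$ for all small $\varepsilon$. Suppose instead that there are $\varepsilon_\nu\to0$ and PLH $h_\nu$ with $N$ simplices such that $\|h_\nu-f_{\varepsilon_\nu}\|\le2\lambda\varepsilon_\nu/m$.

*Step 2: A limit.* Restrict attention to $0\le t\le L$, and write $h_\nu=(\pi_\nu,\varepsilon_\nu w_\nu)$. Pass to a subsequence along which the simplices converge. Call the limits that have interior in this region *cells*. There are at most $N$ cells, and they tile the region.

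Along a further subsequence, the affine pieces of $\pi_\nu$ and $w_\nu$ converge on each cell. So $\pi$ is affine on each cell, and $w_\nu$ tends to a cellwise affine function $W$ with $|W-XY|\le3\lambda/m$.

Suppose a cell meets the interior of a horizontal layer. Then $\partial Y/\partial y\ne1$ throughout the cell, so by convexity it meets no other horizontal or vertical layer. Its part in that layer lies in one interval of linearity of $\zeta(y)$. The same holds for vertical layers, with $x$ in place of $y$.

By Fubini's theorem, choose an interior value of $z$ and times $t_1<\dots<t_{2m}$, one inside each horizontal or vertical layer, so that almost every point of each resulting two dimensional slice is interior to a cell. In the coordinates $(X,Y)$, the restrictions of $W$ to these slices are functions $W_1,\dots,W_{2m}$ on the unit square. Each is affine on the members of a tiling by convex polygons, and there are at most $N$ polygons in total. The polygons have height at most $2/m$ for odd $i$, and width at most $2/m$ for even $i$.

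*Step 3: Injectivity orders the slices.* For almost every $p$ in the open square, the points $q_i$ at time $t_i$ with $\pi(q_i)=(p,z)$ are all interior to cells. Fix $i<j<l$, and let $S$ be the slab $t_i\le t\le t_l$.

By invariance of domain, the line through $h_\nu(q_j)$ parallel to the last axis meets $h_\nu(\partial S)$ on both sides of $h_\nu(q_j)$. The preimages of two such points can accumulate only at $q_i$ and $q_l$, since these are the only points of $\partial S$ where $\pi=(p,z)$. Near each of $q_i$ and $q_l$, the map $\pi_\nu|_{\partial S}$ is affine and injective for large $\nu$. So one preimage approaches $q_i$ and the other approaches $q_l$. In the limit, $W_j(p)$ lies between $W_i(p)$ and $W_l(p)$.

The sequence $W_i(p)$ is therefore monotone, and

$$\sum_{i=1}^m\|W_{2i}-W_{2i-1}\|_{L^1}\le 6\lambda/m.$$

Fewer than half of these $m$ pairs exceed twice the average distance, and fewer than half exceed twice the average number of polygons. Some pair $U=W_{2i-1}$, $V=W_{2i}$ thus has

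$$\|U-V\|_{L^1}\le12\lambda/m^2 \tag{3}$$

and at most $Km$ polygons, where $K=2c\lambda k$.

*Step 4: The two slices cannot be so close.* Put $a=1/(20K)$ and $b=a/m$, and define

$$\Delta_{a,b}\varphi(p)=\varphi(p+(a,b))-\varphi(p+(a,0))-\varphi(p+(0,b))+\varphi(p).$$

Within a polygon of $U$, the points that leave it under translation by $(a,0)$, $(0,b)$ or $(a,b)$ have total area at most $2a/m+a/m+3a/m$. Hence, off a set of area $6aK$, all four points lie in one polygon of $U$, and $\Delta_{a,b}U=0$.

Similarly, off a further set of area $4aK$, each of the vertical segments of length $a$ rising from $p$ and from $p+(a,0)$ lies in a single polygon of $V$. On the remaining set, which has area at least $1/2$,

$$\Delta_{a,b}(V-U)=\frac1m\Delta_{a,a}V\ge\frac1m\Big(a^2-\frac{12\lambda}m\Big).$$

Integrating over this set and using (3) gives

$$\frac1{2m}\Big(a^2-\frac{12\lambda}m\Big)\le\frac{48\lambda}{m^2}.$$

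So $m\le108\lambda/a^2=O(\lambda^3k^2)=O(m^{6/7}k^{17/7})$, which is false for large $k$. ∎

In higher dimensions a topological obstruction makes the price far greater.

**Theorem 4.** *Let $d\ge6$. There is no computable function $N(n)$ for which some function $C(n)<\infty$ satisfies $E^*_{N(n)}(f)\le C(n)E_n(f)$ for all $n$ and all homeomorphisms $f$ of the $d$-cube onto itself.*

*Proof.* We use the following published results.

- For each dimension at least $5$, there is a computable sequence of triangulated PL homology spheres for which no algorithm decides simple connectivity (Novikov; see [17]).
- Every PL homology sphere of dimension at least $5$ bounds a contractible PL manifold [18].
- A PL homotopy sphere of dimension at least $5$ is a PL sphere, and the closed complement of a PL $d$-ball in $S^d$ is a PL ball [19].
- A locally flat $(d-1)$-sphere in $\mathbb R^d$ bounds a topological ball [20].
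- The first order theory of the real field is decidable [21].

Let $M$ be a member of Novikov's sequence, of dimension $d-1$. Doubling a contractible manifold bounded by $M$ gives a PL bicollar $[-2,2]\times M\subset S^d$. Identify a PL ball in $M$ with $D=[-1,1]^{d-1}$, and let $M_0$ be its closed complement. Put $R=[-2,2]\times D$.

The closed complement in $S^d$ of $[-2,2]\times D$ is a ball with boundary $\partial R$, which we identify with $R$ by coning. This yields a PL embedding

$$\iota:[-\tfrac32,\tfrac32]\times M_0\to R$$

that is the identity on $[-\frac32,\frac32]\times\partial D$ and meets $\partial R$ nowhere else. Since such an embedding exists, exhaustive search finds one with real algebraic coordinates.

Let $\kappa$ be the nearest point projection of $\mathbb R$ onto $[-1,1]$. Define $u$ on $[-2,2]^d$ as follows. Outside $R$, put $u(x)=\kappa(x_1)$. At $\iota(t,p)$ with $|t|\le1$, put $u=t$. On the two remaining parts of $R$, extend continuously by the constants $\pm1$. Set

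$$g(x)=\big(u(x),\ x_2-\kappa(x_2),\ \dots,\ x_d-\kappa(x_d)\big).$$

This is a PL map onto $[-1,1]^d$ that takes boundary to boundary. We can compute an $n$ for which it has $n$ simplices.

Suppose $M$ is simply connected. Then $M_0$ is a ball, so there is a homeomorphism $\phi:M_0\to D$ fixing the boundary. The two remaining parts of $R$ are bounded by locally flat spheres, and so are balls. By coning, $\iota(t,p)\mapsto(t,\phi(p))$ for $|t|\le1$ extends to a homeomorphism $H$ of the cube that is the identity outside $R$. Then $g=g_0\circ H$, where

$$g_0(x)=\big(\kappa(x_1),\ x_2-\kappa(x_2),\ \dots,\ x_d-\kappa(x_d)\big).$$

As a product of monotone surjections of intervals, $g_0$ is a uniform limit of homeomorphisms onto $[-1,1]^d$, and hence so is $g$. Apply the assumed inequality to a homeomorphism sufficiently close to $g$. It gives a PLH with $N(n)$ simplices at distance less than $1/4$ from $g$.

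Suppose $M$ is not simply connected. Then neither is $M_0$. Write $U_r=(-r,r)^d$. The set $g^{-1}(U_{3/4})$ deformation retracts onto $\iota(\{0\}\times M_0)=g^{-1}(0)$, so $g^{-1}(0)$ contains a loop that is essential in $g^{-1}(U_{3/4})$.

If an embedding $h$ had $\|h-g\|<1/4$, its image would meet $U_{1/2}$ while the image of the boundary would not. By invariance of domain, its image would contain $U_{1/2}$. Then $h^{-1}(U_{1/2})$ would be a contractible subset of $g^{-1}(U_{3/4})$ containing the loop, which is impossible.

Thus $M$ is simply connected exactly when some PLH with $N(n)$ simplices is at distance less than $1/4$ from $g$. This is a first order statement about finitely many real coordinates. If $N$ were computable it could be decided, contrary to Novikov's theorem. ∎

**Remark.** The uniform norm in Theorem 1 cannot be replaced by an $L^p$ norm with $1\le p<\infty$, such as the root mean squared error. The measure preserving fold $g(x,y)=(2|x|-1,y)$ of $[-1,1]^2$ is an $L^p$ limit of homeomorphisms of the square [22]. It is not an $L^p$ limit of PLH with a bounded number of triangles. Otherwise, on limit cells as in Step 2 above, their gradients would converge to that of $g$, and an injective map would have Jacobians of both signs. So for every $N$ there are targets whose unconstrained error with four triangles is an arbitrarily small fraction of their PLH error with $N$ triangles.

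## 3 Conclusion

The case for PLH rests on obtaining a closed form inverse without giving up much accuracy. For uniform approximation on free meshes, we have shown that this holds for all targets, up to constant factors in size and error, precisely in dimensions one and two. From dimension three onward the worst case loss is at least polynomial, and from dimension six onward it admits no computable bound. Guarantees of this kind in higher dimensions must therefore restrict the class of targets.

Several questions remain. The constant in Theorem 1 is large, and the construction controls neither the shapes of the triangles nor the Lipschitz constant of the inverse. It also uses the target itself to decide which edges lie above which, so an efficient version that works from sampled data would need a further idea. Finally, we do not expect the exponents in Theorem 3 to be sharp, and we do not know whether the price of invertibility in dimension three is bounded by a polynomial.
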